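# A counting proof of the error exponent bounds for joint source-channel coding with decoder side information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang (2009) bounded from below and from above the error exponent for sending a memoryless source losslessly over a memoryless channel, with finite alphabets and side information at the decoder. We give a short proof of both bounds in full. It rests on one ratio: for each pair of joint types, the number of ways the source and the channel can behave, divided by the number of things the decoder can observe. A small ratio makes errors rare, by the union bound. A large ratio forces errors, by the pigeonhole principle. The only results quoted are the standard estimates on the number and size of type classes. In particular, the sphere-packing theorem is not needed.

## I. Introduction

Shannon's separation theorem [1] says that a memoryless source can be compressed first and protected afterwards with no loss in rate. Separation can, however, slow the decay of the error probability. Csiszár [2] bounded the best exponent of joint coding by treating each source type class as a message set with its own codeword composition. When the decoder has side information, the rate needed drops to a conditional entropy [3], and the error exponents of that compression problem are tied to those of channel coding [4].

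The problem with both side information and a noisy channel was studied by Zhong [5] and by Chang [6]. Chang's main theorem, for finite alphabets and one channel use per source letter, gives a lower and an upper bound of the form min max min. This order expresses that the encoder can fit its composition to the source sequence but not to the side information. His lower bound comes from random coding. For the upper bound he constructs a large set of good side-information sequences, extracts a channel code for each, and applies the sphere-packing theorem to those codes.

Merhav [7], [8] later found exact ensemble exponents for a model that includes binning, with one fixed composition. The converse in [7] also calls on the sphere-packing theorem. It lets the composition depend on the side information, which is the weaker order of optimization. We know of no proof of Chang's theorem in its full form other than the original.

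In this paper we prove the theorem from one count. The main step is to avoid conditioning on the side information. We treat it and the channel output as a single observation, and use the fact that each observation is decoded to only one source sequence. This replaces the good set, the extracted codes and the sphere-packing theorem. The same count serves as a decoding metric and gives the lower bound.

The ingredients have clear precedents. The random ensemble and the restriction to a most frequent composition are those of [2], [6]. Comparing the number of equally likely outcomes with the size of an output type class is the classical counting proof of sphere packing; see [9]. Ranking candidates by their expected number of rivals is in the spirit of Ziv [10] and Feder and Lapidoth [11], and of the recent work of Elkayam and Feder [12]. Our contribution is to carry out these counts on source and channel together, so that one quantity yields both bounds.

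Section II reviews the model and the facts about types. Section III bounds the error probability at a fixed block length, and Section IV states the main theorem. Section V recovers Chang's results on encoder side information. The proofs are in the appendix.

## II. Review of the model and the method of types

Logarithms are to base 2, and $|t|^+=\max\{t,0\}$. An infimum over the empty set is $+\infty$.

### A. System model

The alphabets $\mathcal A,\mathcal B,\mathcal X,\mathcal Y$ are finite. The source $a^n$ and the side information $b^n$ are drawn i.i.d. from $P=P_{AB}$. The channel $W=W_{Y|X}$ is memoryless. A code consists of maps $f:\mathcal A^n\to\mathcal X^n$ and $g:\mathcal B^n\times\mathcal Y^n\to\mathcal A^n$, and its error probability is

$$
p_e=\sum_{a^n,b^n,y^n}P^n(a^n,b^n)\,W^n\big(y^n|f(a^n)\big)\,1\{g(b^n,y^n)\ne a^n\}.
$$

Let $p_n^*$ be the least error probability at length $n$. The error exponent is $E=\liminf_n-\frac1n\log p_n^*$.

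For a distribution $Q$ on $\mathcal A\times\mathcal B$ and a distribution $U=S\times V$ on $\mathcal X\times\mathcal Y$, with input marginal $S$, put

$$
\Delta(Q,U)=D(Q\|P)+D(V\|W|S),\qquad J(Q,U)=I(S;V)-H(Q_{A|B}).
$$

Call $(Q,U)$ *admissible* if $\Delta<\infty$, that is, if $Q$ vanishes wherever $P$ does and $U$ vanishes wherever $W$ does. The admissible pairs form a compact set on which $\Delta$ and $J$ are continuous.

Rows of $V$ with $S(x)=0$ affect neither function, and we set them equal to the rows of $W$. Then, if $(Q,S\times V)$ is admissible, so is $(Q,S'\times V)$ for every $S'$.

### B. Classical facts about types

An $n$-type is the empirical distribution of a sequence of length $n$. Its type class is the set of all such sequences.

1. An alphabet of size $k$ has at most $(n+1)^k$ $n$-types. The type class of an $n$-type with entropy $H$ has between $(n+1)^{-k}2^{nH}$ and $2^{nH}$ elements [13, Lemmas 2.2 and 2.3].
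2. Let $T_{AB}$ be a joint type class with marginal type classes $T_A$ and $T_B$. Permuting coordinates shows that each member of $T_A$ occurs in exactly $|T_{AB}|/|T_A|$ pairs of $T_{AB}$. The same holds for $T_B$.
3. Nonnegative numbers with an integer sum can each be rounded up or down without changing the sum: round all down, then raise as many non-integers as needed. Thus a distribution can be rounded to an $n$-type, moving each entry by at most $1/n$ and keeping zeros at zero. If the first marginal of a joint distribution is already an $n$-type, rounding row by row preserves that marginal.

## III. Error probability at a fixed block length

A *class* is a pair $\tau=(Q,U)$ of $n$-types on $\mathcal A\times\mathcal B$ and $\mathcal X\times\mathcal Y$. Write $T_{AB},T_{XY}$ for their type classes and $T_A,T_B,T_X,T_Y$ for those of their marginals. The number of classes, and the number of $n$-types on $\mathcal X$, are at most

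$$
K=(n+1)^{|\mathcal A||\mathcal B|+|\mathcal X||\mathcal Y|}.
$$

Given an encoder $f$, an *outcome* $(a^n,b^n,y^n)$ lies in $\tau$ if $(a^n,b^n)\in T_{AB}$ and $(f(a^n),y^n)\in T_{XY}$. Define

$$
N=\frac{|T_{AB}|\,|T_{XY}|}{|T_X|},\qquad M=|T_B|\,|T_Y|,\qquad \lambda(\tau)=\frac NM. \tag{1}
$$

If $f$ maps a fraction $\alpha$ of $T_A$ into $T_X$, then **$\tau$ contains exactly $\alpha N$ outcomes**. Indeed, there are $\alpha|T_A|$ choices of $a^n$, then $|T_{AB}|/|T_A|$ choices of $b^n$ and $|T_{XY}|/|T_X|$ choices of $y^n$. The decoder sees these outcomes only through the **$M$ observations** $(b^n,y^n)\in T_B\times T_Y$. We call $\lambda(\tau)$ the *load* of the class.

All outcomes in $\tau$ have the same probability,

$$
w=\prod_{a,b}P(a,b)^{nQ(a,b)}\prod_{x,y}W(y|x)^{nU(x,y)}=2^{-n[\Delta(\tau)+H(Q)+H(U)-H(U_X)]}.
$$

Put $\pi(\tau)=Nw$, which is the probability of the class when $\alpha=1$. It is zero for inadmissible classes. For admissible classes, Fact 1 gives

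$$
\pi(\tau)=2^{-n\Delta(\tau)+O(\log n)},\qquad \lambda(\tau)=2^{-nJ(\tau)+O(\log n)}, \tag{2}
$$

with constants that depend only on the alphabet sizes.

A *composition rule* $\sigma$ assigns an $n$-type on $\mathcal X$ to each $n$-type on $\mathcal A$. We write $\tau\sim\sigma$ if $U_X=\sigma(Q_A)$.

**Proposition 1.** *(a) For every composition rule $\sigma$ there is a code with*

$$
p_e\le\sum_{\tau\sim\sigma}\pi(\tau)\min\{1,K\lambda(\tau)\}.
$$

*(b) For every code there is a composition rule $\sigma$ with*

$$
p_e\ge\sum_{\tau\sim\sigma}\pi(\tau)\left|\frac1K-\frac1{\lambda(\tau)}\right|^+.
$$

*Proof.* Part (a) is a union bound for the decoder that prefers the smallest load. Part (b) is the pigeonhole principle. See Appendix A. ∎

## IV. Error exponents with side information at the decoder only

**Theorem 1** (Chang [6, Theorem 1]). *For every source $P$ and channel $W$ on finite alphabets,*

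$$
E_L\le\liminf_{n\to\infty}-\tfrac1n\log p_n^*\le\limsup_{n\to\infty}-\tfrac1n\log p_n^*\le E_U,
$$

*where, with $Q=Q_A\times Q_{B|A}$,*

$$
E_L=\inf_{Q_A}\ \sup_S\ \inf_{Q_{B|A},\,V}\Big\{D(Q\|P)+D(V\|W|S)+\big|I(S;V)-H(Q_{A|B})\big|^+\Big\},
$$

$$
E_U=\inf_{Q_A}\ \sup_S\ \inf_{\substack{Q_{B|A},\,V:\\ I(S;V)<H(Q_{A|B})}}\Big\{D(Q\|P)+D(V\|W|S)\Big\}.
$$

*In particular, $E_L\le E\le E_U$.*

Chang writes min and max. We write inf and sup because the strict constraint can prevent attainment.

*Proof.* Substitute (2) into Proposition 1. What remains is to pass between $n$-types and arbitrary distributions, which is done in Appendix B. ∎

### A. The order of the optimizations

Chang interprets the bounds as a game in which nature picks $Q_A$, the code picks $S$, and nature then picks $Q_{B|A}$ and $V$. In Proposition 1 the code's strategy is the rule $\sigma$. It depends only on $Q_A$ in both parts, so the same order appears in both bounds with no minimax argument.

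### B. Comparison with the original proof

The source sequences that share the most frequent composition form an arbitrary subset of $T_A$, and a given $b^n$ may be compatible with few of them. A proof that conditions on $b^n$ has to control this unevenness. In [6] this is done by a double count that produces the good side-information sequences. The sphere-packing theorem is then applied at a slightly reduced rate, and a continuity argument removes the reduction. None of these steps occurs here. Every $a^n\in T_A$ has the same number of partners $b^n$, so the total count $\alpha N$ does not depend on which subset survives.

The saving in the lower bound is smaller. By (2), our decoding metric is Chang's up to $O(\log n/n)$. Working with the load makes the expected number of rivals an exact identity, so the count already made for the converse suffices.

## V. Encoder side information

Let $E_{\rm both}\ge E$ be the exponent when the encoder also sees $b^n$. For $R\ge0$, put

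$$
e(R)=\inf_{Q:\,H(Q_{A|B})\ge R}D(Q\|P),\qquad E_{sp}(R)=\sup_S\inf_{V:\,I(S;V)<R}D(V\|W|S),
$$

$$
E_r(R,S)=\inf_V\big\{D(V\|W|S)+|I(S;V)-R|^+\big\},\qquad E_r(R)=\sup_SE_r(R,S).
$$

Chang bounds $E_{\rm both}$ by a separate argument, using Csiszár's coding theorem for several message sets. Those bounds are in fact a special case of Theorem 1.

**Corollary 1** ([6, Proposition 1 and Corollary 2]). *We have*

$$
\inf_R\{e(R)+E_r(R)\}\le E_{\rm both}\le\inf_R\{e(R)+E_{sp}(R)\}. \tag{3}
$$

*If one distribution $S^*$ maximizes $E_r(R,S)$ for every $R$, the same bounds hold for $E$. If, in addition, the left infimum is attained at a rate where $E_r=E_{sp}$, then $E=E_{\rm both}$.*

*Proof.* See Appendix C. ∎

The assumption on $S^*$ is the one under which [6] treats symmetric channels.

## VI. Conclusions

Both of Chang's bounds come from the number of outcomes per observation in a class. Up to polynomial factors, a load $\lambda$ below one permits a conditional error probability of at most $\lambda$, and a load above one forces errors. The argument simplifies the proof of the two bounds and leaves the gap between them unchanged.

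## Appendix

### A. Proof of Proposition 1

**1) Achievability.** Draw the codewords independently, with $f(a^n)$ uniform on the type class that $\sigma$ assigns to the type of $a^n$. Given $(b^n,y^n)$, the decoder outputs a sequence $\tilde a^n$ for which the class of $(\tilde a^n,b^n,y^n)$ has the smallest load.

Fix $(b^n,y^n)$ and a class $\tau'$. No $\tilde a^n$ puts $(\tilde a^n,b^n,y^n)$ in $\tau'$ unless $\tau'\sim\sigma$ and $(b^n,y^n)\in T'_B\times T'_Y$. In that case, by Fact 2, the expected number that do is

$$
\frac{|T'_{AB}|}{|T'_B|}\cdot\frac{|T'_{XY}|/|T'_Y|}{|T'_X|}=\lambda(\tau'). \tag{4}
$$

The first factor counts the sequences $\tilde a^n$ with the required joint type with $b^n$. The second is the probability that the codeword of such a sequence has the required joint type with $y^n$.

Now condition on the actual $a^n,b^n,f(a^n),y^n$, and let $\tau$ be their class. This leaves the distribution of the other codewords unchanged. An error requires some $\tilde a^n\ne a^n$ whose class has load at most $\lambda(\tau)$. There are at most $K$ such classes, so by (4) the conditional error probability is at most $\min\{1,K\lambda(\tau)\}$.

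Only classes $\tau\sim\sigma$ occur, and each has $\alpha=1$ and hence probability $\pi(\tau)$. So the bound in (a) holds on average over the ensemble, and therefore for some code. ∎

**2) Converse.** Given $(f,g)$, let $\sigma(Q_A)$ be a most frequent composition of $f(a^n)$ among the sequences $a^n$ of type $Q_A$. Every class $\tau\sim\sigma$ then has $\alpha\ge1/K$, so it contains at least $N/K$ outcomes.

At most $M$ of these are decoded correctly, since a correctly decoded outcome has the form $(g(b^n,y^n),b^n,y^n)$ with $(b^n,y^n)\in T_B\times T_Y$. The errors in $\tau$ therefore have probability at least

$$
w\left|\frac NK-M\right|^+=\pi(\tau)\left|\frac1K-\frac1{\lambda(\tau)}\right|^+.
$$

Distinct classes are disjoint, and summing gives (b). ∎

### B. Proof of Theorem 1

**1) Lower bound.** Put $F=\Delta+|J|^+$. Taking $Q=P$ and $V=W$ shows that $E_L$ is finite. For each $n$-type $Q_A$, the definition of $E_L$ provides a distribution $S^*$ with

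$$
F(Q_A\times Q_{B|A},\,S^*\times V)\ge E_L-\tfrac1n\qquad\text{for all }Q_{B|A},V.
$$

Let $\sigma(Q_A)$ be a rounding of $S^*$ to an $n$-type.

An admissible class $\tau=(Q,\sigma(Q_A)\times V)$ lies within $\ell_1$ distance $|\mathcal X|/n$ of the admissible pair $(Q,S^*\times V)$. Since $F$ is uniformly continuous on admissible pairs, $F(\tau)\ge E_L-o(1)$, uniformly over these classes. Proposition 1(a) and (2) give

$$
p_n^*\le\sum_{\substack{\tau\sim\sigma\\ \text{admissible}}}2^{-nF(\tau)+O(\log n)}\le K\,2^{-n(E_L-o(1))}.
$$

As $K$ is polynomial in $n$, the lower bound follows. ∎

**2) Upper bound.** Restrict $n$ to a subsequence along which $-\frac1n\log p_n^*$ tends to its upper limit $\bar E$. Let $\sigma_n$ be the rule that Proposition 1(b) gives for an optimal code.

Fix $Q_A$ and round it to $n$-types $Q_A^{(n)}$. Along a further subsequence, $S_n=\sigma_n(Q_A^{(n)})$ converges to some distribution $S$.

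Take any $Q_{B|A}$ and $V$ for which $(Q,U)=(Q_A\times Q_{B|A},\,S\times V)$ is admissible and $J(Q,U)<0$. Round $Q_A^{(n)}\times Q_{B|A}$ and $S_n\times V$ row by row, as in Fact 3. This gives admissible classes $\tau_n\sim\sigma_n$ that converge to $(Q,U)$.

By (2) and continuity, $\lambda(\tau_n)$ grows exponentially, so it eventually exceeds $2K$. Keeping only the term $\tau_n$ in Proposition 1(b),

$$
p_n^*\ge\frac{\pi(\tau_n)}{2K}=2^{-n(\Delta(Q,U)+o(1))}.
$$

Hence $\bar E\le\Delta(Q,U)$. This also holds trivially for inadmissible pairs. Since $S$ was fixed before $Q_{B|A}$ and $V$, we may take the infimum over those two, subject to $J<0$, and then bound the result by its supremum over $S$. As $Q_A$ was arbitrary, $\bar E\le E_U$. ∎

### C. Proof of Corollary 1

An encoder that sees $b^n$ is an ordinary encoder for the source $A'=(A,B)$ with decoder side information $B$. For that decoder, recovering $A'$ is equivalent to recovering $A$.

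Apply Theorem 1 to this source. The outer infimum now runs over distributions $Q$ on $\mathcal A\times\mathcal B$. Finite divergence forces the side information to equal the second component of $A'$, so the source divergence is $D(Q\|P)$ and the conditional entropy is $H(Q_{A|B})$. The theorem becomes

$$
\inf_Q\{D(Q\|P)+E_r(H(Q_{A|B}))\}\le E_{\rm both}\le\inf_Q\{D(Q\|P)+E_{sp}(H(Q_{A|B}))\}. \tag{5}
$$

For any nonnegative, nonincreasing $\phi$, exchanging two infima gives

$$
\inf_R\{e(R)+\phi(R)\}=\inf_Q\{D(Q\|P)+\phi(H(Q_{A|B}))\}.
$$

So (5) is (3).

If $S^*$ is optimal at every rate, choosing $S=S^*$ in $E_L$ shows that $E$ is at least the left side of (5). The upper bound follows from $E\le E_{\rm both}$. Under the last hypothesis the right side of (3) is at most the left side, so $E=E_{\rm both}$. ∎
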